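\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\obs}{\mathrm{obs}}
\newcommand{\act}{\mathrm{act}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\spin}{\mathrm{spin}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}

\title{The Memory Needed to Guarantee Opacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a game with opacity condition, a perfectly informed Defender must prevent a
partially informed Intruder from ever being certain that the current position is
secret. Maubert, Pinchinat and Bozzelli observed that exponential memory suffices
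for Defender, and left the lower bound open. We show that in games with $n\ge12$
positions the worst-case number of memory states is exactly
$\binom{n-2}{\lfloor (n-2)/2\rfloor}$. This value is attained with two
observations and three actions, and within a factor $64$ with two observations and
two actions. We then turn to passive games, where Intruder has a single action and
only watches. There the worst case is
$2^{n/2}e^{(1+o(1))\sqrt{(n\ln n)/8}}$, and two observations again suffice for the
lower bound.
\end{abstract}

\section{Introduction}

Games with opacity condition \cite{MP09,MPB11} model a system that hides
information from an attacker. In each round Intruder picks an action, Defender
picks a successor position, and Intruder receives an observation of that position.
Defender wins if the set of positions that Intruder considers possible, his
\emph{information set}, always contains a non-secret position. Although Defender
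sees everything, deciding whether he can win is EXPTIME-complete \cite{MPB11}.

A winning strategy of Defender is a controller that has to be implemented, so its
size matters. The power-set construction of \cite{MP09,MPB11} gives a strategy that
stores the whole information set. Whether so much is necessary is left open in
\cite[Section~6]{MPB11}. Counting information sets does not answer this question.
A blindfold game, in which there is one observation, may have exponentially many of
them, and yet Defender needs no memory at all. In other games he has a say in the
observations, and he can use it to steer the play towards a few information sets
that are easy to handle.

We determine the worst case for every number of actions and observations. Let
\[
B(n)=\binom{n-2}{\lfloor (n-2)/2\rfloor}\sim\frac{2^n}{\sqrt{8\pi n}} .
\]
For games with $n\ge 12$ positions, and strategies that read the current position
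for free, the number of memory states is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccll}
observations & actions & worst-case memory & \\ \hline
$1$ & any & $1$ & \cite{MPB11}\\
$\ge2$ & $1$ & $2^{n/2}\,e^{(1+o(1))\sqrt{(n\ln n)/8}}$ & Theorem~\ref{th-passive}\\
$\ge2$ & $2$ & between $B(n)/64$ and $B(n)$ & Theorem~\ref{th-active}\\
$\ge2$ & $\ge3$ & exactly $B(n)$ & Theorem~\ref{th-active}
\end{tabular}
\end{center}

The upper bounds adapt known arguments \cite{CFH,MO25}, and our contribution lies
in the lower bounds. To reach $B(n)$, all positions but two must carry data, which
leaves no room for gadgets. We therefore use the same positions twice. Their
membership in the information set is the data, while the one that Defender really
occupies serves as a finite control.

The case of one action is the more technical one. It is the setting in which
\cite{MPB11} embeds the opacity of discrete-event systems. Defender plays alone,
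and a strategy with little memory is essentially a short opaque lasso. We build a
game in which \emph{every} opaque play must enumerate all binary words of a given
length and weight, and must pause for a superpolynomial time after many of them.

Section~\ref{sec-games} gives the definitions. Section~\ref{sec-active} treats two
or more actions, and Section~\ref{sec-passive} treats passive games. We compare
with earlier work in Section~\ref{sec-related} and conclude in
Section~\ref{sec-conclusion}.

\section{Games with opacity condition and memory}\label{sec-games}

We use the model of \cite{MPB11}. A \emph{game with opacity condition} over finite
sets $\Sigma$ of actions and $\Gamma$ of observations is a tuple
$A=(V,\Delta,\obs,\act,v_0,S)$. Here $V$ is a finite set of positions, $v_0\in V$
is initial and $S\subseteq V$ is the set of secrets. The map $\obs:V\to\Gamma$ gives
the observations, $\act(\gamma)\subseteq\Sigma$ is the non-empty set of actions
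available under $\gamma$, and $\Delta(v,a)\subseteq V$ is a non-empty set of
successors. We identify an observation with the set of positions that carry it. In
all the games we construct, every action is always available.

A \emph{play} is a sequence $v_0a_1v_1a_2\dots$ in which Intruder picks
$a_i\in\act(\obs(v_{i-1}))$ and Defender then picks $v_i\in\Delta(v_{i-1},a_i)$.
Its \emph{information sets} are
\[
I_0=\{v_0\},\qquad I_i=\Delta(I_{i-1},a_i)\cap\obs(v_i).
\]
Note that $v_i\in I_i$. We call a set of positions \emph{secret} if it is included
in $S$. A play is \emph{opaque} if none of its information sets is secret. A
strategy of Defender is \emph{winning} if all the plays it induces are opaque.

\begin{definition}
A strategy of Defender \emph{with memory $M$} is given by a finite set $M$, an
initial state in $M$, and a map $M\times V\times\Sigma\to M\times V$. From the
memory state, the current position and the action, this map returns the next memory
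state and the chosen successor. If Defender wins $A$, then $\mem(A)$ is the least
$|M|$ for which he has a winning strategy.
\end{definition}

\begin{definition}
$\Mem(n,\sigma,g)$ is the maximum of $\mem(A)$ over the games won by Defender that
have at most $n$ positions, $\sigma$ actions and $g$ observations.
\end{definition}

\section{Memory against an active Intruder}\label{sec-active}

This section is devoted to the following theorem.

\begin{theorem}\label{th-active}
Let $n\ge12$ and $g\ge2$. Then $\Mem(n,\sigma,g)=B(n)$ for all $\sigma\ge3$, and
\[
B(n)/64\le B(n-6)\le\Mem(n,2,g)\le B(n).
\]
\end{theorem}

\subsection{Antichains for the upper bound}

Defender only needs to know a sufficient subset of the information set. The next
proof is that of \cite[Lemma~4.2]{CFH}, applied to our games.

\begin{lemma}\label{lem-antichain}
If Defender wins $A$, then for some position $v$ there are $\mem(A)$ pairwise
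incomparable reachable information sets that contain $v$.
\end{lemma}

\begin{proof}
Fix a winning strategy, and let $W$ be the set of pairs $(I_i,v_i)$ that occur in
its plays. For each $v$, list the inclusion-minimal sets $K$ with $(K,v)\in W$ as
$K_{v,1},K_{v,2},\dots$ It suffices to give a winning strategy whose memory state
is an index in the list of the current position.

Start with the index of $\{v_0\}$. Given $v$, an index $i$ and an available action
$a$, there is $v'\in\Delta(v,a)$ such that $K'=\Delta(K_{v,i},a)\cap\obs(v')$
satisfies $(K',v')\in W$. Move to $v'$, and store an index $j$ with
$K_{v',j}\subseteq K'$. By induction, the stored set is always included in the true
information set. No set occurring in $W$ is secret, so the strategy wins.
\end{proof}

\begin{corollary}\label{cor-upper}
$\Mem(n,\sigma,g)\le B(n)$ for all $n\ge2$ and all $\sigma,g$.
\end{corollary}

\begin{proof}
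If all positions have the same observation, the information sets depend on the
actions only. Every strategy then wins as soon as one does, and one memory state
suffices. Otherwise $|\obs(v)|\le n-1$ for every $v$. Removing $v$ from the sets of
Lemma~\ref{lem-antichain} gives an antichain of subsets of a set with at most $n-2$
elements. By Sperner's theorem it has at most $B(n)$ members.
\end{proof}

\subsection{Matching lower bounds}

For $m\ge4$, let $k=\lfloor m/2\rfloor$ and let $Y=\{-1,0,\dots,k-2\}$, a
$k$-subset of $\Z_m$. Let $\tau$ be the transposition of $0$ and $1$. Every
permutation of $\Z_m$ is a composition of copies of $\tau$ and of $i\mapsto i+1$.

In both of our games the information set contains a $k$-subset $X$ of $\Z_m$, which
Intruder can permute at will. He can also challenge Defender to commit to one of
the claims ``$-1\in X$'' and ``$X\ne Y$''. At least one claim is true, but always
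finding a true one requires remembering $X$ entirely. The next lemma makes this
precise. Once a strategy is fixed, $\rho\cdot w$ denotes the extension of a play
prefix $\rho$ in which Intruder plays the word $w$ and Defender follows the strategy.

\begin{lemma}\label{lem-fool}
Fix a strategy with memory $M$. Let $H$ be a non-empty set of play prefixes induced
by it, all ending in the same position, and let a $k$-set $X(\rho)\subseteq\Z_m$ be
attached to each $\rho\in H$. Assume that:
\begin{enumerate}
\item[(i)] for every permutation $\pi$ of $\Z_m$ there is a word $w_\pi$ such that
$\rho\cdot w_\pi\in H$ and $X(\rho\cdot w_\pi)=\pi(X(\rho))$ for all $\rho\in H$;
\item[(ii)] there is a word $w$ such that $\rho\cdot w$ and $\rho'\cdot w$ end in
different positions whenever $\rho,\rho'\in H$ satisfy $X(\rho)=Y$ and
$-1\notin X(\rho')$.
\end{enumerate}
Then $|M|\ge\binom mk$.
\end{lemma}

\begin{proof}
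By (i), every $k$-set is attached to some prefix in $H$. Suppose that
$X(\rho)\ne X(\rho')$, and that $\rho$ and $\rho'$ lead to the same memory state.
Choose $\pi$ that maps $X(\rho)$ onto $Y$ and maps some element of
$X(\rho)\setminus X(\rho')$ to $-1$. Then $-1\notin\pi(X(\rho'))$, so
$\rho\cdot w_\pi w$ and $\rho'\cdot w_\pi w$ end in different positions. This is
impossible, since the same actions were played from the same position and memory
state.
\end{proof}

\paragraph{Three actions.}
Let $n\ge12$ and $m=n-2$, so that $5\le k\le m-5$. Put $X_0=\{m-k,\dots,m-1\}$, and
define $\varphi:\Z_m\to\Z_m$ by
\[
\varphi(-1)=-1,\qquad \varphi(i)=1\ \text{ for } i\in Y\setminus\{-1\},\qquad
\varphi(i)=k\ \text{ for } i\notin Y.
\]
In particular $\varphi(0)=\varphi(1)=\varphi(2)=1$ and $\varphi(k)=k$. The game
$A_n$ over $\{a,b,c\}$ is defined as follows.
\begin{enumerate}
\item The positions are $V=\{z,h\}\cup\Z_m$, and $z$ is initial.
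\item The two observations are $\{z\}$ and $V\setminus\{z\}$.
\item The secrets are $S=\Z_m\setminus\{0,k\}$.
\item The successors are given by the table
\[
\begin{array}{c|ccc}
 & a & b & c\\ \hline
z & \{h\}\cup X_0 & \{h\}\cup X_0 & \{h\}\cup X_0\\
h & \{h\} & \{h\} & \{0,2\}\\
i\in\Z_m & \{i+1\} & \{\tau(i)\} & \{\varphi(i)\}
\end{array}
\]
together with seven \emph{exits}: the position $z$ is added to $\Delta(0,b)$,
$\Delta(0,c)$, $\Delta(2,a)$, $\Delta(2,b)$, and to $\Delta(1,x)$ for each action $x$.
\end{enumerate}
Taking an exit resets the information set to $\{z\}$ and restarts the game.

\begin{proposition}\label{prop-three}
Defender wins $A_n$, and $\mem(A_n)\ge B(n)$.
\end{proposition}

\begin{proof}
The position $h$ is entered only from $z$, or from $h$ under $a$ or $b$. Hence at
$h$ the information set is $\{h\}\cup X$ for a $k$-set $X\subseteq\Z_m$, on which
$a$ acts by $i\mapsto i+1$ and $b$ acts by $\tau$. If Intruder plays $c$, the
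information set becomes
\[
J=\{0,2\}\cup\varphi(X)\subseteq\{-1,0,1,2,k\},
\]
which is not secret because it contains $0$. Defender has two choices.

\emph{He moves to $0$.} If Intruder continues with $b$ or $c$, Defender can exit.
Under $a$ he must move to $1$, and the information set becomes
$J+1\subseteq\{0,1,2,3,k+1\}$. This set is non-secret if and only if it contains
$0$, that is, if and only if $-1\in X$.

\emph{He moves to $2$.} If Intruder continues with $a$ or $b$, Defender can exit.
Under $c$ he must move to $1$, and the information set becomes
$\varphi(J)\subseteq\{-1,1,k\}$. This set is non-secret if and only if $k\in J$,
that is, if and only if $X\ne Y$.

From $1$ he can always exit. So Defender wins by moving from $z$ to $h$, answering
$c$ with $0$ if $-1\in X$ and with $2$ otherwise, and exiting as soon as he can.

Now take any winning strategy with finite memory. We claim that it moves from $z$
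to $h$. If it moves into $X_0$, let Intruder play $caa$. Since $X_0\cap Y=\{-1\}$,
Defender goes through $-1,0,1$ or through $k,k+1,k+2$, and no exit is offered in
these three rounds. The final information set is included in
$\{-1,0,1,2,k\}+2=\{1,2,3,4,k+2\}$, which is secret. This proves the claim.

The set $H$ of induced prefixes that end in $h$ is therefore non-empty, and it
satisfies condition (i) of Lemma~\ref{lem-fool}. By the two cases above, the
strategy must answer $c$ with $0$ when $X=Y$, and with $2$ when $-1\notin X$. This
is condition (ii), so $|M|\ge\binom mk=B(n)$.
\end{proof}

\paragraph{Two actions.}
Both actions are now needed to permute $X$, so the challenge is triggered by the
word $bb$. Let $n\ge12$ and $m=n-8$. The game $A'_n$ has the positions
$V=\{z,h,h',p_a,p_b,s,e,\bot\}\cup\Z_m$, with $z$ initial. Its observations are
$\{z\}$ and $V\setminus\{z\}$, and its secrets are $\Z_m\cup\{s,\bot\}$. The
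successors are:
\[
\begin{array}{c|cc}
 & a & b\\ \hline
z & \{h\}\cup Y & \{h\}\cup Y\\
h & h & h'\\
h' & h & p_a,\ p_b\\
p_a & s & z\\
p_b & z & s\\
s & z & z\\
i\in\Z_m & \quad i+1,\text{ and also $e$ if } i=-1\quad &
\quad\tau(i),\text{ and also $e$ if } i\notin Y\quad\\
e,\ \bot & \bot & \bot
\end{array}
\]

\begin{proposition}\label{prop-two}
Defender wins $A'_n$, and $\mem(A'_n)\ge B(n-6)$.
\end{proposition}

\begin{proof}
Away from $z$, the information set has three parts. The first is a $k$-set
$X\subseteq\Z_m$, which the actions permute. The second is a subset of $\{e,\bot\}$.
The third, the control part, is one of $\{h\}$, $\{h'\}$, $\{p_a,p_b\}$, $\{s\}$
and $\emptyset$.

Suppose that Defender moves from $z$ to $h$. Until he returns to $z$, the only
secret position he can visit is $s$. At $s$ the information set is non-secret if
and only if it contains $e$. Let $X$ be the $k$-set just before the move to $s$.
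Coming from $p_a$, the condition is $-1\in X$. Coming from $p_b$, it is $X\ne Y$.
Defender knows this set $X$ when he chooses between $p_a$ and $p_b$, so he wins.

Suppose instead that he moves from $z$ into $Y$. He can never return to $z$. After
$bbbb$ the control part is empty. Intruder then plays $a$ until $-1\notin X$, and
one more $a$ makes the information set secret.

Thus, for a winning strategy, the set $H$ of induced prefixes that end in $h$ is
non-empty. The words $a$ and $ba$ lead from $h$ to $h$, and their effects generate
all permutations of $\Z_m$. The word $bb$ leaves $X$ unchanged, and it must lead to
$p_a$ if $X=Y$ and to $p_b$ if $-1\notin X$. Lemma~\ref{lem-fool} gives
$|M|\ge\binom mk=B(n-6)$.
\end{proof}

Since $B(n+1)\le2B(n)$, Theorem~\ref{th-active} follows from
Corollary~\ref{cor-upper} and Propositions~\ref{prop-three} and~\ref{prop-two}.

\section{Passive games with opacity condition}\label{sec-passive}

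A game is \emph{passive} if it has one action. Its arena is then a directed graph,
and we omit the action. Whether a play is opaque depends only on its sequence of
observations.

\begin{theorem}\label{th-passive}
As $n\to\infty$, uniformly in $g\ge2$,
\[
\Mem(n,1,g)=2^{n/2}\,e^{(1+o(1))\sqrt{(n\ln n)/8}}.
\]
\end{theorem}

\subsection{Counting information sets for the upper bound}

We follow the argument of Martynova and Okhotin \cite{MO25} for automata whose
states remember the last letter read. Let $\Lambda(s)$ be the largest least common
multiple of positive integers with sum at most $s$. Landau \cite{Lan03} proved that
$\ln\Lambda(s)\sim\sqrt{s\ln s}$. The powers of a binary relation on $s$ elements
are periodic from the exponent $(s-1)^2+1$ on, with period at most $\Lambda(s)$
\cite{Sch70}. So there are at most $F(s)=(s-1)^2+1+\Lambda(s)$ distinct powers.

Let $\gamma$ be an observation with $s$ positions. A maximal stay of a play in
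$\gamma$ starts with the information set $\{v_0\}$, or with $\Delta(I)\cap\gamma$
for a non-empty $I\subseteq V\setminus\gamma$. During the stay, one fixed relation
on $\gamma$ is applied repeatedly. Hence $\gamma$ includes at most
\[
\min\bigl(2^s,\ 2^{n-s}F(s)\bigr)
\]
reachable information sets. If $s>n/2+n^{2/3}$, the second term is at most
$2^{n/2}$ for large $n$. Otherwise we bound the minimum by the geometric mean, which
is
\[
2^{n/2}\sqrt{F(s)}\le2^{n/2}e^{(1+o(1))\sqrt{(n\ln n)/8}}.
\]
Lemma~\ref{lem-antichain} now gives the upper bound of Theorem~\ref{th-passive}.

\subsection{A token machine with only long cycles}

For the lower bound we first describe a machine whose configurations will be
encoded by information sets. Opacity can test that a token is present, but not that
it is absent, so the machine cannot stop Defender from discarding tokens. We
arrange instead that any loss is permanent and is eventually detected.

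\paragraph{Parameters.}
Let $u$ be a large integer, $L=u(u+1)$ and $\ell=\lceil\frac12\log_2L\rceil$. Let
$P$ be the largest prime such that the primes up to $P$ have sum at most $L$. Let
$\mathcal P$ be the set of primes in $[\ell+3,P]$, let $r=|\mathcal P|$, and let
$G=\prod_{p\in\mathcal P}p$. By the prime number theorem,
\begin{equation}\label{eq-pnt}
P\sim\sqrt{L\ln L},\qquad \ln G\sim P,\qquad r\sim\frac P{\ln P}=o(\sqrt L),\qquad
r\ell\sim\frac{P}{\ln2}.
\end{equation}

The \emph{weight} of a binary word is its number of ones. The word is \emph{dense}
if it has no factor $0^\ell$. For a uniformly random word of length $L$, the events
``this window of length $\ell$ contains a one'' are increasing, hence positively
correlated by Harris' inequality \cite{Har60}. The word is therefore dense with
probability at least $(1-2^{-\ell})^L\ge4^{-\sqrt L}$. For the rest of this section
we fix $k\in\{1,\dots,L\}$ such that the number $R$ of dense words of length $L$ and
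weight $k$ satisfies
\begin{equation}\label{eq-R}
R\ge 2^{L-2\sqrt L}/L .
\end{equation}

For a binary word $y$ of length at least $2$, define $f(y)$ as follows. Remove the
first letter, and insert it just after the first factor $01$ of the remaining word,
or at the end if there is no such factor. This undoes the \emph{cool-lex} rule,
which rotates one place to the right the shortest prefix ending in $010$ or $011$,
or the whole word if there is none. Ruskey and Williams proved that this rule runs
cyclically through all words of a given length and weight. We use their result in
the following form.

\begin{theorem}[\cite{RW09}]\label{th-cool}
The binary words of any given length and weight form a single cycle under $f$.
\end{theorem}

\paragraph{Configurations.}
The machine has \emph{data cells} $d_1,\dots,d_L$, \emph{guard cells} indexed by
$\Z_{2r}$, and two \emph{clocks}, whose cells are indexed by $\Z_u$ and $\Z_{u+1}$.
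A \emph{configuration} is a set of cells, which we think of as holding a token. Its
\emph{word} is the $x\in\{0,1\}^L$ with $x_i=1$ when $d_i$ holds a token. In the
initial configuration the word is $1^k0^{L-k}$, every guard holds a token, and each
clock has a single token, on its cell $1$.

For each $p\in\mathcal P$ we form a \emph{ring} of length $p$. In cyclic order, it
consists of a guard, a block $d_{i+1},\dots,d_{i+p-\ell-2}$ of consecutive data
cells, a second guard, and $\ell$ new elements called \emph{gaps}. Gaps are not
cells. We choose the rings pairwise disjoint, which is possible because
$\sum_{p\in\mathcal P}p\le L$.

There are seven \emph{tests}, each of which is a set of cells:
\begin{itemize}
\item $T_1=\{d_1\}$, $T_2=\{d_2\}$ and $T_3=\{d_k,\dots,d_L\}$;
\item $T_4$ consists of guard $0$;
\item $T_5$ and $T_6$ consist of cell $0$ of the first and of the second clock,
respectively, and $T_7$ consists of all the other clock cells.
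\end{itemize}

\paragraph{Instructions.}
There are two kinds of instructions.
\begin{itemize}
\item A \emph{step} is a pair $(J,w)$ with $J\subseteq\{1,\dots,7\}$ and
$w\in\{0,1\}$. It \emph{succeeds} if the current configuration meets $T_j$ for every
$j\in J$. It then changes the word $x_1\dots x_L$ into $x_2\dots x_Lw$, and moves
every guard token and clock token from index $i$ to index $i+1$.
\item For $t\ge1$, the instruction $\spin(t)$ moves the tokens of every ring $t$
places forward along that ring, and then deletes those that lie on gaps.
\end{itemize}

\begin{lemma}\label{lem-spin}
Suppose that every guard holds a token and that the word is dense. If $G$ divides
$t$, then $\spin(t)$ leaves the configuration unchanged. Otherwise it deletes a token.
\end{lemma}

\begin{proof}
On each ring, the gaps are flanked by two tokens, and the data block has no $\ell$
consecutive empty cells. So the gaps form the only empty arc of length $\ell$. On
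the ring of length $p$, they are therefore empty after the rotation if and only if
$p$ divides $t$.
\end{proof}

\begin{definition}
Let $y\in\{0,1\}^\lambda$ with $\lambda\ge2$. A \emph{pass} that \emph{reads} $y$
and \emph{writes} $f(y)$ consists of the steps $(J_i,f(y)_i)$ for
$i=1,\dots,\lambda$, where $J_i$ contains exactly the following tests:
\begin{itemize}
\item test $4$, for every $i$;
\item if $i=1$: test $3$, and also test $1$ when $y_1=1$;
\item if $i<\lambda$: test $7$, and also test $2$ when $y_{i+1}=1$;
\item if $i=\lambda$: tests $5$ and $6$.
\end{itemize}
If $f(y)$ is dense, the pass ends with one further instruction $\spin(t)$, for an
arbitrary $t\ge1$. Otherwise it contains no spin.

An infinite sequence of instructions is \emph{legal} if each of its finite prefixes
is a prefix of a concatenation of passes. It is a \emph{run} if, in addition, all
its steps succeed when it is executed from the initial configuration.
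\end{definition}

\begin{lemma}\label{lem-runs}
There is a run in which every spin is $\spin(G)$ and is applied to a configuration
as in Lemma~\ref{lem-spin}. Conversely, every run is an infinite concatenation of
passes, and from some pass on:
\begin{itemize}
\item the words written are $x,f(x),f^2(x),\dots$ for some $x$ of length $L$ and
weight $k$;
\item every spin has a parameter $t\ge G$.
\end{itemize}
\end{lemma}

\begin{proof}
Spins do not affect the clocks. Before the $i$-th step of an execution, the clock
tokens are at $i\bmod u$ and $i\bmod(u+1)$. So tests $5$ and $6$ both succeed if and
only if $L\mid i$, and test $7$ succeeds if and only if $L\nmid i$. A legal sequence
thus passes its clock tests exactly when it is a concatenation of passes with $L$
steps each.

Consider such a pass, which starts with the word $x$ and reads $y$. Before its
$i$-th step, for $i<L$, the cell $d_2$ holds $x_{i+1}$. So all its tests $1$ and $2$
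succeed if and only if $y\le x$ letter by letter. Since $L\ge2r$, all its tests $4$
succeed if and only if every guard holds a token at the start, and hence throughout
the steps. Test $3$ succeeds whenever $x$ has weight $k$. After the $L$ steps, the
word is $f(y)$. By Lemma~\ref{lem-spin}, always choosing $y=x$ and $t=G$ gives the
required run.

Now take any run. All guards hold a token at the start of each pass and at the start
of each spin, and a spin creates no token. If a pass starts with $x$ and reads $y$,
and the next one starts with $x'$, then
\[
\mathrm{weight}(x')\le\mathrm{weight}(f(y))=\mathrm{weight}(y)\le\mathrm{weight}(x).
\]
So the weight at the start of the passes is eventually a constant $\kappa\le k$.
From then on $y=x$, and no spin deletes a token. By Lemma~\ref{lem-spin}, every spin
parameter is then a positive multiple of $G$, and $x'=f(x)$. By
Theorem~\ref{th-cool}, some later pass starts with $1^\kappa0^{L-\kappa}$. Its test
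$3$ succeeds, which forces $\kappa=k$.
\end{proof}

\subsection{The matching lower bound}

We now simulate the machine by a passive game with observations $0$ and $1$. Each
cell has one copy in each observation. Two consecutive ones perform a step, two
consecutive zeros rotate the rings, and a change of observation leaves the tokens in
their cells. Gaps exist only in observation $0$, so they cost half as many positions
as cells do. This is the source of the second factor in Theorem~\ref{th-passive}.

\paragraph{The control automaton.}
Number the $256$ steps from $1$ to $256$. Encode step number $i$ by
$(01)^i\,1\,(01)^7$, and $\spin(t)$ by $0^{t+1}1$. No code word is a prefix of
another.

\begin{lemma}\label{lem-control}
There is a partial deterministic automaton $\C$ with $O(\ell)$ states that can read
exactly the prefixes of the codes of concatenations of passes. Its state determines
the last three letters read (initially $111$), whether a pass has just been
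completed, and the part of the current code word read so far, where all $0^i$ with
$i\ge3$ are identified.
\end{lemma}

\begin{proof}
The last letters and the partial code word take a constant number of values. So it
suffices to check a sequence of instructions with $O(\ell)$ states, all spins being
treated as one letter. We store whether a new pass, a further step or a spin is due.
The set $J_i$ tells whether step $i$ is the last of its pass and, if it is not,
reveals $y_{i+1}$. The set $J_1$ also reveals $y_1$.

To check the written letters we keep one \emph{pending} letter, initially $y_1$. Let
$i<\lambda$. If the letters written earlier in the pass contain no factor $01$, then
$f(y)_i=y_{i+1}$. Otherwise $f(y)_i$ is the pending letter, and $y_{i+1}$ becomes
pending. The last letter $f(y)_\lambda$ is the pending one. All this takes a constant
number of states. A counter up to $\ell$ detects whether $f(y)$ is dense.
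\end{proof}

We keep only the reachable states of $\C$. Each of them has an outgoing transition.

\paragraph{The game.}
The passive game $D_u$ has the following positions, where a superscript gives the
observation:
\begin{itemize}
\item the initial position $v_0$, with observation $1$, and a sink $\bot$, with
observation $0$;
\item $c^0$ and $c^1$ for each cell $c$, and $c^0$ for each gap $c$;
\item the \emph{probes} $e_0^1,\dots,e_7^1$ and $e_1^0,\dots,e_7^0$;
\item the states of $\C$, the observation of a state being the last letter read.
\end{itemize}
Its edges are:
\begin{enumerate}
\item from $v_0$ to the initial state of $\C$, and to $c^1$ for each $c$ in the
initial configuration;
\item the transitions of $\C$;
\item $c^1\to c^0$ and $c^0\to c^1$ for each cell $c$;
\item $c^0\to\hat c^{\,0}$ if $c$ is on a ring and $\hat c$ follows it on that ring,
and $c^0\to c^0$ if $c$ is on no ring;
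\item $c^1\to\tilde c^{\,1}$ if a step moves a token from $c$ to $\tilde c$, and
$c^1\to e_j^1$ if $c\in T_j$;
\item $e_j^1\to e_j^0\to e_{j-1}^1$ for $1\le j\le7$, and $e_0^1\to\bot\to\bot$;
\item $q\to d_L^0$ if, in the state $q$, the automaton has just read the part
$(01)^i1$ of the code of a step $(J,1)$.
\end{enumerate}
A state of $\C$ is secret in exactly two cases: its last three letters are $000$, or
it has just read the part $(01)^i1(01)^j$ of the code of a step $(J,w)$ with
$j\in J$. Outside $\C$, the non-secret positions are $v_0$, the probe $e_0^1$, and
the positions $\hat c^{\,0}$ for the gaps $c$. By \eqref{eq-pnt}, the number of
positions is
\begin{equation}\label{eq-size}
n_u=2(L+2r+2u+1)+r\ell+O(\ell)=2L+(1+o(1))P/\ln2 .
\end{equation}

The first round always gives the observation $1$. The \emph{trace} of a play is its
sequence of observations from the second round on. Along a trace, the information
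set contains exactly one state of $\C$, the one reached on the letters read so far.
If $\C$ blocks, it contains none from then on.

\begin{lemma}\label{lem-simulation}
The game $D_u$ has an opaque play, and the trace of every opaque play is the code of
a run.
\end{lemma}

\begin{proof}
\emph{Simulation.} Suppose that the trace is the code of a legal sequence. We show by
induction that, between two code words, the information set consists of the state of
$\C$, the positions $c^1$ for $c$ in the current configuration, and possibly $e_0^1$.
This holds after the first round.

Consider the code $(01)^i1(01)^7$ of a step $(J,w)$. The part $(01)^i$ preserves the
configuration and removes $e_0^1$. The next letter $1$ applies the edges of item~5.
They move the tokens as the step does, leave $d_L$ empty, and produce $e_j^1$
exactly when the configuration met $T_j$. In the next round item~7 fills $d_L$ if
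$w=1$, and the part $(01)^7$ makes no other change to the configuration. After $j$ of
these seven blocks, $e_0^1$ is present exactly when $T_j$ was met, and after all
seven no other probe remains. During this code word, the state of $\C$ is secret
only at the ends of the blocks $j\in J$. The observation is then $1$, so $e_0^1$ is
the only non-secret position that can be present. Hence the code word meets no
secret information set if and only if the step succeeds.

Consider the code $0^{t+1}1$ of a spin. The first zero copies the configuration into
observation $0$, the next $t$ zeros rotate the rings, and the final letter copies
back all tokens except those on gaps. This is the effect of $\spin(t)$.

\emph{An opaque play exists.} Take the first run of Lemma~\ref{lem-runs}, and let
Defender follow the path of $\C$ on its code. All steps succeed, so only spins need
checking. During a spin, the state of $\C$ is secret only after $t$ rotations with
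$2\le t\le G$. Since $G\nmid t-1$, Lemma~\ref{lem-spin} shows that some gap $c$
holds a token after $t-1$ rotations. After $t$ rotations, the non-secret position
$\hat c^{\,0}$ is therefore present.

\emph{Opaque plays encode runs.} We first show that the trace of an opaque play has
no factor $0^{G+2}$. After the first letter of a maximal block of zeros, no gap is
present. The same holds $G$ zeros later, as the rings have made whole turns. After
one more zero, no $\hat c^{\,0}$ with $c$ a gap is present, and the state of $\C$,
if there is one, is secret. So the information set would be secret.

Next, suppose that $\C$ blocks on some letter. From that letter on, every letter $1$
requires the presence of $e_0^1$. The only predecessor of $e_0^1$ has observation
$0$, so no factor $11$ is completed any more. Hence no new probe is produced, and
the existing ones disappear after finitely many rounds. The trace then ends in
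$0^\omega$, which we have excluded.

So $\C$ reads the whole trace, and no spin lasts forever. The trace is thus the code
of a legal sequence. By the simulation above, all its steps succeed.
\end{proof}

\begin{proposition}\label{prop-passive}
Defender wins $D_u$, and $\mem(D_u)\ge RG/n_u^2$.
\end{proposition}

\begin{proof}
Defender wins by following an opaque play. Take a winning strategy with memory $M$,
and consider the only play it induces. After the first round, the triple formed by
the position, the memory state and the state of $\C$ reached on the trace determines
the next such triple. The sequence of triples is therefore ultimately periodic, with
a period of at most $n_u^2|M|$ rounds.

By Lemmas~\ref{lem-simulation} and~\ref{lem-runs}, the trace encodes infinitely many
passes. The states of $\C$ mark their boundaries, so a period can be chosen that
consists of whole passes and starts as late as we wish. By Lemma~\ref{lem-runs} and
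Theorem~\ref{th-cool}, these passes write all words of length $L$ and weight $k$. At
least $R$ of them end with a spin, and each such spin takes more than $G$ rounds.
Hence $n_u^2|M|\ge RG$.
\end{proof}

We can now finish the proof of Theorem~\ref{th-passive}. Given a large $n$, let $u$
be the largest integer with $n_u\le n$. Replacing $u$ by $u+1$ increases $L$ by
$O(\sqrt L)=o(P)$. So \eqref{eq-pnt} and \eqref{eq-size} give
\[
L\ln2=\frac n2\ln2-(1+o(1))\frac P2,\qquad P\sim\sqrt{\frac{n\ln n}2}.
\]
By Proposition~\ref{prop-passive}, \eqref{eq-pnt} and \eqref{eq-R},
\[
\ln\Mem(n,1,2)\ \ge\ L\ln2+(1+o(1))P\ =\ \frac n2\ln2+(1+o(1))\sqrt{\frac{n\ln n}8}.
\]
This matches the upper bound, which does not depend on $g$. \qed

\section{Related work}\label{sec-related}

Opacity is a safety objective, and the closest general result is due to Colcombet,
Fijalkow and Horn \cite{CFH}. They show that the memory required by a regular safety
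objective, over all arenas, is the width of its set of left quotients ordered by
inclusion. Lemma~\ref{lem-antichain} is their upper bound argument. Their lower
bound uses an arena with a vertex for each element of an antichain, so the memory it
forces does not exceed the size of the arena.

Fijalkow and Horn \cite{FH10} give generalized reachability games with $k$ targets in
which the opponent needs $\binom k{\lfloor k/2\rfloor}$ memory states. The idea of
making a safety player remember a set of half size comes from there. In both works
the bound is expressed in terms of the objective, and the arena is a separate
resource. In a game with opacity condition, the same $n$ positions define both the
arena and the objective. Proposition~\ref{prop-three} shows that the antichain bound
is still attained exactly, with fixed alphabets and $O(n)$ transitions.

A passive game is a nondeterministic automaton in which all transitions into a state
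carry the same letter. Martynova and Okhotin \cite{MO25} study the determinization
of such automata. The count of information sets in our upper bound is theirs, and so
is the idea of exceeding $2^{n/2}$ subsets by letting one letter rotate cycles of
prime lengths. A lower bound for determinization does not give one for memory,
however, because Defender needs only one opaque lasso. The work in
Section~\ref{sec-passive} lies in excluding all short lassos at a negligible cost in
positions. For this we rely on the cool-lex order \cite{RW09}, whose predecessor
map preserves the weight and can be computed in one sweep with constant memory.

\section{Conclusion and perspectives}\label{sec-conclusion}

The exponential memory bound of \cite{MPB11} can be improved by a polynomial factor
only. With at least two actions and two observations, Defender needs
$n-\frac12\log_2n+O(1)$ bits in the worst case, against $n$ bits for the whole
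information set. Against a passive Intruder he needs about half as many. These
conclusions depend little on the convention for memory. If a strategy must store
the current position itself, all our lower bounds remain valid, and the upper bounds
on the number of states grow by a factor of at most $n$.

Two finer questions remain. We do not know whether two actions suffice to reach
$B(n)$ exactly. Also, the passive bound relies on two observations of nearly equal
size, and it would be interesting to determine the worst-case memory for a
prescribed list of observation sizes.

\begin{thebibliography}{9}

\bibitem{CFH}
T.~Colcombet, N.~Fijalkow and F.~Horn.
Playing safe, ten years later. arXiv:2212.12024.
Conference version: Playing safe, FSTTCS 2014.

\bibitem{FH10}
N.~Fijalkow and F.~Horn.
The surprizing complexity of generalized reachability games.
arXiv:1010.2420, 2010.

\bibitem{Har60}
T.~E.~Harris.
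A lower bound for the critical probability in a certain percolation process.
\emph{Proc. Cambridge Philos. Soc.} 56:13--20, 1960.

\bibitem{Lan03}
E.~Landau.
\"Uber die Maximalordnung der Permutationen gegebenen Grades.
\emph{Archiv der Mathematik und Physik} (3) 5:92--103, 1903.

\bibitem{MO25}
O.~Martynova and A.~Okhotin.
From regular expressions to deterministic finite automata:
$2^{\frac n2+\sqrt n(\log n)^{\Theta(1)}}$ states are necessary and sufficient.
Preprint, 2025.

\bibitem{MP09}
B.~Maubert and S.~Pinchinat.
Games with opacity condition.
In \emph{Reachability Problems}, LNCS 5797, 2009.

\bibitem{MPB11}
B.~Maubert, S.~Pinchinat and L.~Bozzelli.
Opacity issues in games with imperfect information.
In \emph{GandALF 2011}. arXiv:1106.1233.

\bibitem{RW09}
F.~Ruskey and A.~Williams.
The coolest way to generate combinations.
\emph{Discrete Mathematics} 309:5305--5320, 2009.

\bibitem{Sch70}
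\v S.~Schwarz.
On the semigroup of binary relations on a finite set, and On a sharp estimation in
the theory of binary relations on a finite set.
\emph{Czechoslovak Math. J.} 20:632--679 and 703--714, 1970.

\end{thebibliography}

\end{document}
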